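\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The distance function around a $C^1$ obstacle]{The distance function around a $C^1$ obstacle:\\ sharp semiconcavity and global propagation of singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Riemannian distance $d$ from a point of $\R^n$, $n\ge2$, when paths must avoid a compact obstacle with $C^1$ boundary and connected complement. For locally Lipschitz metrics we prove that, away from the target, $d$ is locally semiconcave up to the obstacle. We find the optimal modulus in terms of the modulus of continuity of the normal; for a $C^{1,\alpha}$ boundary the exponent is $\alpha/(1+\alpha)$. For complete metrics of class $C^{1,1}_{loc}$ we show that every singular point is joined to infinity by a Lipschitz curve contained in the union of the singular set and the boundary of the obstacle. In particular, for such metrics, some Lipschitz curve of singular points issues from the obstacle and tends to infinity. No convexity is assumed.
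\end{abstract}

\subjclass[2020]{49J52, 26B25, 49L25, 35F21}
\keywords{distance function, state constraints, semiconcavity, propagation of singularities}
\maketitle

\section{Introduction and statement of the results}

Let $d$ be the distance from a point of $\R^n$, $n\ge 2$, measured along paths that cannot enter an obstacle $\Ob$. Albano, Basco and Cannarsa \cite{ABC} investigated this function when $\partial\Ob$ is of class $C^2$. We take up two questions raised by their work:
\begin{itemize}
\item how regular $d$ is when $\partial\Ob$ is only of class $C^1$;
\item how the singularities of $d$ are connected to the obstacle and to infinity when $\Ob$ has an arbitrary shape.
\end{itemize}
Let $\omega:[0,\infty[\,\to[0,\infty[$ be continuous, concave and nondecreasing, and let it vanish exactly at $0$. Our hypothesis on the obstacle is the following.

\medskip\noindent
(O) $\Ob=\{b\le0\}$ is a nonempty compact set with connected complement, where $b\in C^1(\R^n)$, $Db\ne0$ on $\{b=0\}$, and on each bounded set $|Db(x)-Db(y)|\le C\omega(|x-y|)$ for some constant $C$.
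\medskip

By gluing local defining functions, one sees that any compact obstacle with $C^1$ boundary and connected complement satisfies (O) for some $\omega$. If the boundary is of class $C^{1,\alpha}$, one can take $\omega(t)=t^\alpha$. The obstacle may have several components. We fix a target $k_0\notin\Ob$ and write
\[
X=\overline{\R^n\setminus\Ob},\qquad \Omega=\R^n\setminus(\Ob\cup\{k_0\}),\qquad \delta(x)=\min_{z\in\Ob}|x-z|.
\]
The metric is a locally Lipschitz map $A$ from $\R^n$ to the symmetric positive definite matrices. We set
\[
|v|_x=\langle A(x)v,v\rangle^{1/2},\qquad |p|^*_x=\langle A^{-1}(x)p,p\rangle^{1/2}.
\]
A Lipschitz curve $\gamma:[0,T]\to X$ is \emph{subunit} if $|\dot\gamma|_\gamma\le1$ a.e. For $x\in X$ let
\[
d(x)=\inf\{T\ |\ \gamma:[0,T]\to X\text{ is subunit},\ \gamma(0)=x,\ \gamma(T)=k_0\}.
\]
Under (O), this function is finite and locally Lipschitz on $X$.

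Let $\sigma$ be a nondecreasing function with $\sigma(0+)=0$. A locally Lipschitz function $u$ on a set $U\subset\R^n$ is \emph{semiconcave with modulus $\sigma$} if
\begin{equation}\label{sc}
\lambda u(x)+(1-\lambda)u(y)-u(\lambda x+(1-\lambda)y)\le\lambda(1-\lambda)|x-y|\,\sigma(|x-y|)
\end{equation}
whenever $[x,y]\subset U$ and $\lambda\in[0,1]$. As in \cite{ABC}, we write $u\in SC^\alpha_{loc}(U)$ if this holds locally with $\sigma(h)=Ch^\alpha$. The modulus that governs $d$ is the function $\omega^*$ defined by
\[
\omega^*\big(t\,\omega(t)\big)=\omega(t),\qquad t\ge0 .
\]

\begin{theorem}[Boundary regularity]\label{t:reg}
Assume {\rm(O)}, let $A$ be locally Lipschitz, and let $K\subset X\setminus\{k_0\}$ be compact. Then the following statements hold for some constant $C$.
\begin{itemize}
\item[(i)] The function $d$ is semiconcave on $K$ with modulus $C\omega^*$. In particular, if $\partial\Ob$ is of class $C^{1,\alpha}$, $0<\alpha\le1$, then
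\[
d\in SC_{loc}^{\frac{\alpha}{1+\alpha}}(X\setminus\{k_0\}).
\]
\item[(ii)] If moreover $A\in C^{1,1}_{loc}$, then $D^2d\le C\,\delta^{-1}\omega^*(\delta)\,I$ in the interior of $K$, in the sense of distributions.
\end{itemize}
\end{theorem}

\begin{remark}
The boundary regularity theorem of \cite{ABC} gives the exponent $1/2$ when both $\partial\Ob$ and $A$ are of class $C^2$. It rests on estimates for state constrained problems from \cite{CCMW}; see also \cite{CCC}, and \cite{MN} for Neumann problems in $C^2$ domains. Theorem~\ref{t:reg} gives the same exponent for $C^{1,1}$ obstacles and Lipschitz metrics, and it gives a modulus for every $C^1$ obstacle, with no Dini condition on $\omega$.

The $C^1$ regularity of shortest paths in the presence of a $C^1$ boundary goes back to \cite{AA}, and geodesics of H\"older metrics are studied in \cite{LY}. Our proof uses a quantitative version of the former result (Lemma~\ref{l:vel}). We combine it with the familiar device of pushing a competitor back into the constraint, used for instance in \cite{CCC,MN}.
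\end{remark}

For no choice of $\omega$ can the modulus in Theorem~\ref{t:reg}(i) be improved. The case $\omega(t)=t$ is treated in \cite{ABC}, with a ball as the obstacle.

\begin{proposition}\label{p:sharp}
Let $A\equiv I$. For every $\omega$ and every $n\ge2$ there are a convex obstacle satisfying {\rm(O)}, with $0\in\partial\Ob$, and a target $k_0$ with the following property. If $d$ is semiconcave with modulus $\sigma$ on a neighbourhood of $0$ in $X$, then $\sigma(h)\ge\frac13\omega^*(h)$ for all small $h>0$.
\end{proposition}

Nor can $C^1$ be weakened to Lipschitz. In the shadow cast by a vertex $z$ of a square one has $d(x)=d(z)+|x-z|$ near $z$, and this function admits no modulus of semiconcavity in a sector with vertex $z$.

We now turn to the singular set
\[
\Sigma=\{x\in\Omega\ |\ d\text{ is not differentiable at }x\}.
\]
Unlike the singular set of \cite{ABC}, it contains no point of $\partial\Ob$. For the next two theorems we suppose that the metric $A$ is complete on $\R^n$, as is the case if $A\ge cI$ with $c>0$. Then $d(x)\to\infty$ as $|x|\to\infty$. Hence, for $R\ge0$, the set $\{x\in X\,|\,d(x)>R\}$ has exactly one unbounded connected component, which we call $V_R$. Note that $V_0=X\setminus\{k_0\}$.

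\begin{theorem}[Global propagation]\label{t:prop}
Assume {\rm(O)}, and let $A$ be complete and of class $C^{1,1}_{loc}$. For every $x_0\in\Sigma\cup\partial\Ob$ there is a Lipschitz curve
\[
x:[0,\infty[\,\longrightarrow\Sigma\cup\partial\Ob,\qquad x(0)=x_0,\qquad \lim_{t\to\infty}|x(t)|=\infty .
\]
If $x_0\in V_R$, the curve can be chosen in $V_R$.
\end{theorem}

It follows that an obstacle always emits a singular curve which never returns to it.

\begin{theorem}[Existence of singularities]\label{t:ex}
Under the assumptions of Theorem~\ref{t:prop}, there is a Lipschitz curve $x:[0,\infty[\,\to X$ such that
\[
x(0)\in\partial\Ob,\qquad x(t)\in\Sigma\quad\forall t>0,\qquad \lim_{t\to\infty}|x(t)|=\infty .
\]
Moreover, every connected component of $\partial\Ob$ meets $\overline\Sigma$.
\end{theorem}

\begin{remark}
In \cite{ABC}, where $A\equiv I$ and $\partial\Ob\in C^2$ in the study of singularities, propagation to infinity is proved from singular points outside the convex hull of $\Ob$, and from singular boundary points of a convex obstacle. Elsewhere the conclusions are local.

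The closest results are those of Albano, Cannarsa and Sinestrari \cite{ACS}, who take $\partial\Ob$ and $A\ge cI$ of class $C^2$. They prove that each point of $\Sigma$ lies on a nonconstant Lipschitz singular arc, and that each component of a level set $\{d=a\}$ with $a>\max_{\partial\Ob}d$ meets $\Sigma$. Both statements follow from Theorem~\ref{t:prop}; see Remark~\ref{r:acs}.

Two examples in \cite{ACS} explain the form of our results. First, a singular arc may be bounded and disappear on the obstacle. This is why the curves of Theorem~\ref{t:prop} are allowed to travel on $\partial\Ob$. Second, $d$ may be regular at every boundary point of a nonconvex obstacle, which answers in the negative a question left open in \cite{ABC}. Theorem~\ref{t:ex} shows that, even then, an unbounded singular curve lands on $\partial\Ob$.
\end{remark}

\begin{remark}
Completeness cannot be omitted. Identify $\R^n$ with a punctured round sphere, and let $\Ob$ be a small cap centred at the antipode of $k_0$. Then $\Sigma=\emptyset$.
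\end{remark}

\begin{remark}
Without an obstacle, the topology of the singular set is studied by deforming the ambient space into it; see \cite{ACNS,CCF}. We borrow this idea, together with the invariance of the singular set under the generalized gradient flow, discovered in \cite{ACNS}. It does not suffice here, because a flow line that grazes $\Ob$ and its neighbours may have unrelated fates. The new step is to examine a discontinuity of this kind at which $d$ is largest, and to exclude it by alternating the gradient flow with a flow tilted towards the obstacle (Lemmas~\ref{l:bdry} and~\ref{l:step}).
\end{remark}

\section{Proofs}

\subsection{Preliminaries on semiconcave functions}\label{s:sc}

Let $u\in SC^1_{loc}(\Omega)$. The superdifferential $D^+u(x)$ is the set of all $p$ such that $u(y)\le u(x)+\langle p,y-x\rangle+o(|y-x|)$. We use the following facts from \cite[Chapter~3]{CS}. The set $D^+u(x)$ is the convex hull of the limits of gradients $Du(x_j)$ with $x_j\to x$. It is nonempty and compact, it depends upper semicontinuously on $x$, and it is a singleton exactly when $u$ is differentiable at $x$. If $y(\cdot)$ is a Lipschitz curve in $\Omega$, then for a.e.\ $t$
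\begin{equation}\label{chain}
\frac{d}{dt}u(y(t))=\langle p,\dot y(t)\rangle\qquad\forall p\in D^+u(y(t)),
\end{equation}
as one sees by comparing right and left difference quotients.

Suppose now that $A\in C^{1,1}_{loc}$ and that $|Du(x)|^*_x=1$ wherever $Du(x)$ exists. For $q\in\R^n$ put
\[
m_q(x)=\min_{p\in D^+u(x)}|p-q|^*_x,\qquad m=m_0 .
\]
These functions are lower semicontinuous. We have $m\le1$ and, by strict convexity of the unit ball, $m(x)<1$ if and only if $u$ is not differentiable at $x$. Consider the inclusion
\begin{equation}\label{flow}
\dot y(t)\in A^{-1}(y(t))\big(D^+u(y(t))-q\big)\quad\text{for a.e. }t\ge0,\qquad y(0)=x\in\Omega .
\end{equation}

\begin{lemma}\label{l:flow}
Under these assumptions the following properties hold.
\begin{itemize}
\item[(a)] Problem \eqref{flow} has a unique maximal solution $y(t)=\Phi^q_t(x)$ in $\Omega$. If $\Phi^q_t(x)$ is defined, then $\Phi^q_t$ is defined and Lipschitz near $x$.
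\item[(b)] For a.e.\ $t$ we have $|\dot y|_y=m_q(y)$ and $\frac{d}{dt}\big(u(y)-\langle q,y\rangle\big)=m_q(y)^2$.
\item[(c)] For each compact $Q\subset\Omega$ there is $C=C(Q,q)$ such that, whenever $y([0,t])\subset Q$,
\begin{align}
m_q(y(t))^2&\le m_q(x)^2+Ct,\label{slow}\\
1-m(y(t))^2&\ge e^{-Ct}\big(1-m(x)^2\big)\qquad\text{if }q=0.\label{inv}
\end{align}
\end{itemize}
\end{lemma}

This lemma is known in substance; see \cite{ACNS,CY}, and \cite{ACCM,CCHW} for mechanical systems. The appendix contains a proof under our regularity assumptions.

\subsection{Preliminaries on length minimizers}

Here $A$ is only locally Lipschitz. Fix a compact set $K\subset X\setminus\{k_0\}$. The letters $c,C$ denote positive constants depending only on $K$ and the data. By concavity, $\omega(Ct)\le C\omega(t)$ for $C\ge1$, and $t\le C\omega(t)$ for bounded $t$. Also, $c\delta\le b\le C\delta$ on $K$.

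For $z\in\partial\Ob$ put $N(z)=A^{-1}(z)Db(z)$. By compactness there are $r_0,\kappa>0$, independent of $z$, such that
\begin{equation}\label{cone}
\langle Db(y),N(z)+w\rangle\ge\kappa\qquad\text{if }|y-z|\le r_0,\ |w|\le\kappa .
\end{equation}

Choose $0<\ell<\min_Kd$ so small that subunit curves starting in $K$ stay within Euclidean distance $1$ of $K$ up to time $\ell$. A subunit curve $\gamma:[0,\ell]\to X$ is \emph{calibrated} if $d(\gamma(s))=d(\gamma(0))-s$ for all $s$. In that case $|\dot\gamma|_\gamma=1$ a.e. Ascoli's theorem, applied on $[0,\ell]$ to a minimizing sequence for $d(x)$, gives a calibrated curve starting at any $x\in K$.

Let $\gamma$ be such a curve and set $P=A(\gamma)\dot\gamma$. Let $t\le\ell$, and let $\varphi:[0,t]\to\R^n$ be Lipschitz, with $|\varphi|,|\dot\varphi|\le1$, $\varphi(t)=0$ and $\gamma+\varphi\in X$. The length of $\zeta=\gamma+\varphi$ is at most $\frac12\int_0^t(1+|\dot\zeta|_\zeta^2)\,ds$, and $d(\zeta(t))=d(x)-t$. Therefore
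\begin{equation}\label{comp}
\begin{split}
d(x+\varphi(0))-d(x)&\le\frac12\int_0^t\big(|\dot\gamma+\dot\varphi|^2_{\gamma+\varphi}-|\dot\gamma|^2_\gamma\big)\,ds\\
&\le\int_0^t\langle P,\dot\varphi\rangle\,ds+C\int_0^t\big(|\dot\varphi|^2+|\varphi|\big)\,ds .
\end{split}
\end{equation}

\begin{lemma}\label{l:vel}
Every calibrated curve $\gamma$ with $x=\gamma(0)\in K$ is of class $C^1$, and
\begin{gather}
|P(s)-P(s')|\le C\omega(|s-s'|)\qquad\forall s,s'\in[0,\ell],\label{osc}\\
\langle Db(x),\dot\gamma(0)\rangle\ge-C\omega^*(\delta(x)).\label{angle}
\end{gather}
\end{lemma}

\begin{proof}
Let $J\subset\,]0,\ell[$ be an open interval. Suppose that $v\in\R^n$ has the following property: for each nonnegative $\eta\in C_c^\infty(J)$, the curve $\gamma+\eps\eta v$ lies in $X$ for small $\eps>0$. Take $\varphi=\eps\eta v$ in \eqref{comp}, divide by $\eps$ and let $\eps\to0$. This gives
\begin{equation}\label{mono}
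\frac{d}{ds}\langle P,v\rangle\le C|v|\quad\text{in the sense of distributions on }J.
\end{equation}
If $\gamma(J)$ misses $\partial\Ob$, every $v$ is allowed, so $P$ is $C$-Lipschitz on $J$. If $\gamma(J)\subset B_{r_0}(z)$ with $z\in\partial\Ob$, then by \eqref{cone} all the vectors $v=N(z)+w$ with $|w|\le\kappa$ are allowed, and they span $\R^n$. Hence $P$ has locally bounded variation in $]0,\ell[$. So it has one-sided limits $P(s\pm)$, and $\gamma$ has the corresponding one-sided derivatives. In the second case, we integrate \eqref{mono} and maximize over $w$ to obtain, for $\tau_1\le\tau_2$ in $J$,
\begin{equation}\label{bv}
\kappa|P(\tau_2+)-P(\tau_1-)|\le\langle P(\tau_1-)-P(\tau_2+),N(z)\rangle+C(\tau_2-\tau_1).
\end{equation}

Let $0<s_1\le s_2<\ell$, with $t=s_2-s_1$ so small that $\gamma([s_1,s_2])$ has diameter less than $r_0$. We claim that
\begin{equation}\label{claim}
|P(s_2+)-P(s_1-)|\le C\omega(t).
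\end{equation}
This is clear if $\gamma([s_1,s_2])$ misses $\partial\Ob$. Otherwise, let $\tau_1\le\tau_2$ be the first and the last contact time in $[s_1,s_2]$, and let $z=\gamma(\tau_1)$. The nonnegative function $b\circ\gamma$ vanishes at both times. Thus
\begin{align*}
\langle P(\tau_1-),N(z)\rangle&=\langle\dot\gamma(\tau_1-),Db(z)\rangle\le0,\\
\langle P(\tau_2+),N(z)\rangle&\ge\langle\dot\gamma(\tau_2+),Db(\gamma(\tau_2))\rangle-C\omega(t)\ge-C\omega(t).
\end{align*}
By \eqref{bv}, $|P(\tau_2+)-P(\tau_1-)|\le C\omega(t)$. There is no contact on $[s_1,\tau_1[$ or on $]\tau_2,s_2]$, so \eqref{claim} follows. The case $s_1=s_2$ shows that $P$ has no jumps. Then \eqref{claim} gives \eqref{osc}, up to the endpoints by uniform continuity.

By \eqref{osc}, the derivative of $b\circ\gamma$ has modulus of continuity $C\omega$, so
\begin{equation}\label{tay}
\big|b(\gamma(s))-b(x)-s\langle Db(x),\dot\gamma(0)\rangle\big|\le Cs\,\omega(s),\qquad s\in[0,\ell].
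\end{equation}
Define $t$ by $t\omega(t)=\delta(x)$, so that $\omega^*(\delta(x))=\omega(t)$. If $0<t\le\ell$, then \eqref{angle} follows from \eqref{tay} with $s=t$, because $b(\gamma(t))\ge0$ and $b(x)\le Ct\omega(t)$. If $t=0$, the left-hand side of \eqref{angle} is nonnegative. If $t>\ell$, it suffices to enlarge $C$.
\end{proof}

\subsection{Proof of Theorem \ref{t:reg} (i)}

Let $x,y\in K$ and $h=y-x\neq0$, and let $\gamma$ be a calibrated curve starting at $x$. We shall prove that
\begin{equation}\label{super}
d(y)\le d(x)-\langle P(0),h\rangle+C|h|\,\omega^*(|h|).
\end{equation}
It is enough to treat small $|h|$. Define $t$ by $t\omega(t)=|h|$, and put
\[
\theta=\omega(t)=\omega^*(|h|)=|h|/t .
\]
For $s\in[0,t]$ let $\xi(s)=\gamma(s)+(1-s/t)h$ and $g(s)=b(\xi(s))$. Then $g(0)\ge0$ and $g(t)\ge0$. By Lemma~\ref{l:vel}, $g$ is of class $C^1$ and the oscillation of $\dot g$ on $[0,t]$ is at most $C\theta$.

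If $g\ge0$ on $[0,t]$, we set $\varphi(s)=(1-s/t)h$. Otherwise $\dot g$ vanishes at an interior minimum point of $g$, and $\xi$ passes through some $z\in\partial\Ob$. It follows that $|\dot g|\le C\theta$ and $|g|\le Ct\theta=C|h|$ on $[0,t]$. In this case we set
\[
\varphi(s)=(1-s/t)h+\kappa^{-1}g^-(s)N(z),\qquad g^-=\max\{-g,0\}.
\]
For small $|h|$ both $\xi$ and $\gamma+\varphi$ lie in $B_{r_0}(z)$, so \eqref{cone} yields $b(\gamma+\varphi)\ge g+g^-\ge0$.

In both cases $\gamma+\varphi$ lies in $X$, and
\[
\varphi(0)=h,\qquad\varphi(t)=0,\qquad|\varphi|\le C|h|,\qquad|\dot\varphi|\le C\theta .
\]
Since $|P-P(0)|\le C\theta$ on $[0,t]$, inequality \eqref{comp} gives
\[
d(y)-d(x)\le-\langle P(0),h\rangle+Ct\theta^2+Ct|h| .
\]
As $t\theta=|h|$ and $t\le C\theta$, this is \eqref{super}.

Now let $[x,y]\subset K$. Apply \eqref{super} at the base point $\lambda x+(1-\lambda)y$, with the increments $(1-\lambda)(x-y)$ and $\lambda(y-x)$ and the same calibrated curve. Add the two inequalities with weights $\lambda$ and $1-\lambda$. The linear terms cancel, and we obtain \eqref{sc} with $\sigma=2C\omega^*$. Finally, $\omega^*(h)=h^{\alpha/(1+\alpha)}$ when $\omega(t)=t^\alpha$. \qed

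\subsection{Proof of Theorem \ref{t:reg} (ii)}

Let $x\in K\setminus\Ob$, let $\gamma$ be a calibrated curve starting at $x$, and define $t$ by $t\omega(t)=\delta(x)$. Note that $t\le C$. By \eqref{tay} and \eqref{angle},
\[
b(\gamma(s))\ge ct\,\omega(t)-Cs\,\omega(t)\qquad\text{for }0\le s\le\min\{t,\ell\}.
\]
Hence $b(\gamma)\ge c\delta(x)/2$ on $[0,t']$, where $t'=c't\le\ell$ and $c'$ is a small constant. So the two variations $\varphi=\pm(1-s/t')h$ are admissible on $[0,t']$ for small $|h|$, locally uniformly in $x$. We write the first inequality of \eqref{comp} for both and add. Since $(y,v)\mapsto|v|_y^2$ is of class $C^{1,1}_{loc}$, we find
\[
d(x+h)+d(x-h)-2d(x)\le C\int_0^{t'}\big(|\varphi|^2+|\dot\varphi|^2\big)\,ds\le C\,\frac{|h|^2}{t}.
\]
The conclusion follows because $1/t=\omega^*(\delta(x))/\delta(x)$. \qed

\subsection{Proof of Proposition \ref{p:sharp}}

Set $\Psi(t)=\int_0^{|t|}\omega(s)\,ds$ and
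\[
b(x)=x_n+\Psi(x_1)+\dist\big(x,B_1(0)\big)^2 .
\]
This function is convex and coercive, it is negative at $-e_n$, and its gradient has modulus $C\omega$ on bounded sets. Thus $\Ob=\{b\le0\}$ is convex and satisfies (O). In $B_1(0)$ it coincides with $\{x_n\le-\Psi(x_1)\}$.

Let $\Gamma(t)=-te_1-\Psi(t)e_n$ for $t\ge0$. Fix a small $a>0$, such that $\omega$ is strictly increasing and at most $1$ on $[0,2a]$. Put $k_0=\Gamma(a)+a\dot\Gamma(a)$, which lies outside $\Ob$. For $0\le h<a\omega(a)-\Psi(a)$, let $t\in[0,a[$ be the solution of
\begin{equation}\label{h}
h=t\omega(t)-\Psi(t)=\int_0^t\big(\omega(t)-\omega(s)\big)\,ds .
\end{equation}
The tangent to $\Gamma$ at $\Gamma(t)$ then passes through $he_n$.

Since $a$ is small, a shortest path from $he_n$ to $k_0$ stays in $B_1(0)$. By orthogonal projection, it lies in the $(x_1,x_n)$-plane. It must touch the obstacle, because the segment $[he_n,k_0]$ passes below $\Gamma(a)$. It is of class $C^1$ and straight off $\Ob$, and by convexity it cannot leave $\Ob$ and come back. So it consists of the segment $[he_n,\Gamma(t)]$, the arc $\Gamma([t,a])$ and the segment $[\Gamma(a),k_0]$. Consequently
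\[
d(he_n)-d(0)=\int_0^t\Big(\sqrt{1+\omega(t)^2}-\sqrt{1+\omega(s)^2}\Big)\,ds .
\]
For $0\le v\le w\le1$ we have $\frac13w(w-v)\le\sqrt{1+w^2}-\sqrt{1+v^2}\le w(w-v)$. In view of \eqref{h},
\[
\tfrac13h\,\omega(t)\le d(he_n)-d(0)\le h\,\omega(t).
\]
In particular $d(he_n)-d(0)=o(h)$. Also $\omega(t)\ge\omega^*(h)$, because $h\le t\omega(t)$. Now take $x=he_n$ and $y=0$ in \eqref{sc}, divide by $\lambda$ and let $\lambda\to0$. We obtain
\[
h\,\sigma(h)\ge d(he_n)-d(0)\ge\tfrac13h\,\omega^*(h),
\]
which is the assertion. \qed

\subsection{Proof of Theorem \ref{t:prop}}

By Theorem~\ref{t:reg}(ii), $d\in SC^1_{loc}(\Omega)$. If $d$ is differentiable at $x\in\Omega$, then \eqref{super} shows that $Dd(x)=-A(x)\dot\gamma(0)$ for any calibrated curve $\gamma$ starting at $x$. Hence $|Dd(x)|_x^*=1$, and Section~\ref{s:sc} applies to $u=d$. Passing to limits and convex combinations in \eqref{angle}, we also get
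\begin{equation}\label{normal}
\langle p,A^{-1}(x)Db(x)\rangle\le C\omega^*(\delta(x))\qquad\forall p\in D^+d(x),
\end{equation}
for all $x\in\Omega$ near $\partial\Ob$.

Write $\Phi_t=\Phi_t^0$. By Lemma~\ref{l:flow}(b), $d(\Phi_t(x))$ is nondecreasing in $t$ and at most $d(x)+t$. Since the sublevel sets of $d$ are compact, either $\Phi_t(x)$ exists for all $t\ge0$, or it converges in finite time to a point of $\partial\Ob$. We call this curve, with its endpoint in the second case, the \emph{orbit} of $x$. The orbit of a point of $\partial\Ob$ is the point itself. By \eqref{inv},
\begin{equation}\label{stay}
\text{an orbit that meets $\Sigma\cup\partial\Ob$ remains in this set afterwards.}
\end{equation}

The first lemma provides a route to the obstacle from any point near it.

\begin{lemma}\label{l:bdry}
Let $z\in\partial\Ob$ and let $U$ be a neighbourhood of $z$. Every $x\in\Omega$ close enough to $z$ is joined to $\partial\Ob$ by a Lipschitz curve in $U\cap X$ made of the following consecutive pieces, some of which may be absent:
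\begin{enumerate}
\item an initial part of the orbit of $x$;
\item a curve in $\Sigma\cup\partial\Ob$;
\item a closed segment on which $d>d(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assumptions and the statement are invariant under affine changes of variables. So we may suppose that $z=0$, that $A(0)=I$, and that $Db(0)$ is a positive multiple of $e_n$. Write $y=(y',y_n)$. Using \eqref{normal}, choose $r>0$ so small that the cylinder $Z=\{|y'|\le r,\ |y_n|\le r\}$ lies in $U\setminus\{k_0\}$ and
\begin{itemize}
\item $X\cap Z=\{y\in Z\,|\,y_n\ge\psi(y')\}$, where $\psi\in C^1$ and $|\psi|\le r/100$;
\item $|v|_y$ and $|v|^*_y$ lie between $0.99|v|$ and $1.01|v|$, for $y\in Z$ and $v\in\R^n$;
\item $p_n\le1/100$ for $y\in Z\cap\Omega$ and $p\in D^+d(y)$.
\end{itemize}
Put $q=e_n/8$ and $f(y)=d(y)-y_n/8$. Starting from $x$, we construct a curve $y(\cdot)$ by alternating two kinds of stages. We stop as soon as it reaches $\partial Z\cup\partial\Ob$.

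\smallskip
\emph{Free stage.} Follow $\Phi$ up to the first time, possibly $0$, at which $m\le1/4$. This makes sense because $m$ is lower semicontinuous. Before that time, Lemma~\ref{l:flow}(b) gives
\[
\frac{d}{dt}f(y)=m^2-\frac{\dot y_n}{8}\ge m\Big(m-\frac17\Big)\ge\frac1{100}\qquad\text{a.e.}
\]

\emph{Tilted stage.} At the end of a free stage we have $m_q\le\frac14+\frac{1.01}8<\frac25$. Follow $\Phi^q$ on the largest initial time interval on which $m_q\le1/2$. By lower semicontinuity, this inequality also holds at the final point, if that point is in $\Omega$. So $m\le\frac12+\frac{1.01}8<1$, and the stage runs in $\Sigma\cup\partial\Ob$. The last component of every element of $D^+d(y)-q$ is at most $\frac1{100}-\frac18$. Therefore
\[
\frac{d}{dt}f(y)=m_q^2\ge(0.99)^2\Big(\frac18-\frac1{100}\Big)^2\ge\frac1{100}\qquad\text{a.e.}
\]
By \eqref{slow}, the tilted stages that start in a given compact subset of $\Omega$, and are not interrupted by the stopping rule, have durations bounded away from $0$.

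\smallskip
Throughout the construction $|\dot y|\le2$, and $f$ grows at rate at least $1/100$. Since $f$ is bounded on $X\cap Z$, the total time is finite and the curve converges to a point $\bar y$. If there are finitely many stages, then $\bar y\in\partial Z\cup\partial\Ob$. If there are infinitely many, the lower bound on the durations excludes $\bar y\in\Omega$, so $\bar y\in\partial\Ob$. The first free stage is piece (1). By \eqref{stay}, the rest of the curve lies in $\Sigma\cup\partial\Ob$, and it is piece (2). If $\bar y\in\partial\Ob$ we are done.

Suppose that $\bar y\in\partial Z\cap\Omega$. If $|x|\le r/2$, the total time is at least $r/4$. So, for $x$ close enough to $0$,
\[
f(\bar y)\ge f(x)+\frac r{400}\ge d(0)+\frac r{500}.
\]
Let piece (3) be the vertical segment from $\bar y$ down to $(\bar y',\psi(\bar y'))\in\partial\Ob$. By \eqref{chain} and the bound on $p_n$, the function $f$ does not decrease as we descend. On this segment we thus have
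\[
d(y)=f(y)+\frac{y_n}8\ge d(0)+\frac r{500}-\frac r{800}>d(0).\qedhere
\]
\end{proof}

Put $Y_R=(\Sigma\cup\partial\Ob)\cap V_R$. The set $V_R$ is relatively open in $X$ and relatively closed in $\{d>R\}$. It contains the exterior of a ball, and it contains the orbit of each of its points.

\begin{lemma}\label{l:step}
Let $R\ge0$. Every $x_0\in Y_R$ is joined to a point of $Y_{R+1}$ by a Lipschitz curve in $Y_R$.
\end{lemma}

\begin{proof}
Let $E$ be the set of points that are joined to $x_0$ by a Lipschitz curve in $Y_R$, and suppose that $E\cap V_{R+1}=\emptyset$. For $x\in V_R$ define
\[
\chi(x)=\begin{cases}1&\text{if the orbit of $x$ meets }E,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{stay}, $\chi$ coincides on $Y_R$ with the indicator function of $E$. It is constant along every orbit, and along every Lipschitz curve in $Y_R$.

Let $D$ be the set of points of $V_R$ at which $\chi$ is not locally constant, in the topology of $X$. It is relatively closed in $V_R$. It is nonempty, because $V_R$ is connected, $\chi(x_0)=1$, and $\chi=0$ on $V_{R+1}$.

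\smallskip
\emph{Step 1: the orbit of any $x\in D\cap\Omega$ ends at a point of $D\cap\partial\Ob$.}
Suppose that $\Phi_t(x)$ exists for all $t\ge0$. There are two cases.

If $d(\Phi_t(x))=d(x)+t$ for all $t$, the orbit is unbounded and enters $V_{R+1}$. By Lemma~\ref{l:flow}(a), so do the orbits of nearby points. Hence $\chi=0$ near $x$.

Otherwise $d(\Phi_t(x))<d(x)+t$ for some $t$. The same inequality then holds at every point $y$ of a ball $B\subset V_R\cap\Omega$ centred at $x$, on which $\Phi_t$ is Lipschitz. By Lemma~\ref{l:flow}(b), $m(\Phi_s(y))<1$ for some $s\le t$, and so $\Phi_t(y)\in\Sigma$ by \eqref{stay}. Thus $\Phi_t$ maps segments of $B$ to Lipschitz curves in $Y_R$. Hence $\chi=\chi\circ\Phi_t$ is constant on $B$.

Both cases contradict $x\in D$, so the orbit ends on $\partial\Ob$. As long as $\Phi_t(x)$ is defined, we have $\chi=\chi\circ\Phi_t$ near $x$, and the continuity of $\Phi_t$ forces $\Phi_t(x)\in D$. The endpoint of the orbit lies in $V_R$, and therefore it is in $D$ too.

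\smallskip
\emph{Step 2: the highest point of $D$.}
For $a>R$ the set $D\cap\partial\Ob\cap\{d\ge a\}$ is compact. Since $d$ does not decrease along orbits, Step~1 shows that $d$ attains its maximum over $D$ at some point $z\in D\cap\partial\Ob$.

Choose a neighbourhood $U$ of $z$ such that $U\cap X\subset V_R$ and $U\cap\partial\Ob$ is a $C^1$ graph over a ball. Then $\chi=\chi(z)$ on $U\cap\partial\Ob$. For $x\in\Omega$ close to $z$, consider the curve given by Lemma~\ref{l:bdry}. The function $\chi$ is constant on pieces (1) and (2). Piece (3) is connected and misses $D$, by the choice of $z$, so $\chi$ is constant on it as well. Hence $\chi(x)=\chi(z)$. This shows that $\chi$ is constant near $z$, which contradicts $z\in D$.
\end{proof}

Now let $x_0\in Y_R$; recall that $Y_0=\Sigma\cup\partial\Ob$. Applying Lemma~\ref{l:step} repeatedly, we obtain points $x_j\in Y_{R+j}$ and Lipschitz curves in $Y_{R+j}$ from $x_j$ to $x_{j+1}$, for $j\ge0$. Parametrize each of them with speed at most $1$ on an interval of length at least $1$, and concatenate. The result is a Lipschitz curve $x:[0,\infty[\,\to Y_R$ with $d(x(t))\to\infty$. Since $d$ is bounded on bounded sets, $|x(t)|\to\infty$. \qed

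\subsection{Proof of Theorem \ref{t:ex}}

Let $M$ be a component of $\partial\Ob$, and apply Theorem~\ref{t:prop} to a point of $M$. The curve tends to infinity, so there is a last time at which it lies on $\partial\Ob$. From that time on it has the required properties.

There is also a last time at which it lies on $M$. The other components of $\partial\Ob$ are at positive distance from $M$, so immediately afterwards the curve is in $\Sigma$. Hence $M\cap\overline\Sigma\ne\emptyset$. \qed

\begin{remark}\label{r:acs}
Let us deduce Theorems 1.1 and 1.2 of \cite{ACS} under the assumptions of Theorem~\ref{t:prop}. If $x_0\in\Sigma$, our curve runs in $\Sigma\setminus\{x_0\}$ for a while after its last visit to $x_0$. This is local propagation.

Next, let $a>\max_{\partial\Ob}d$, and suppose that a component $L$ of $\{d=a\}$ misses $\Sigma$. By the Lipschitz implicit function theorem, $L$ is a compact Lipschitz hypersurface, as in \cite[Lemma~4.1]{ACS}. By the Jordan--Brouwer theorem it bounds a bounded open set $G$. The connected set $\Ob\cup\{d<a\}$ misses $L$. If it lies in $G$, then $\partial\Ob\subset G$. Otherwise $d\ge a$ in $G$, so $d$ has a local maximum point in $G$, and such a point is singular. In both cases Theorem~\ref{t:prop} gives a curve in $\Sigma\cup\partial\Ob$ that crosses $L$, which is impossible.
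\end{remark}

\appendix
\section{Proof of Lemma \ref{l:flow}}

We write $B=A^{-1}$. We work in a relatively compact open subset of $\Omega$, where $D^2u\le\Lambda I$ for some $\Lambda>0$.

\smallskip
(a) The right-hand side of \eqref{flow} is upper semicontinuous, with nonempty compact convex values. So local solutions exist, and they can be continued as long as they stay in a compact subset of $\Omega$ \cite[Chapter~2]{AuC}. Let $y_1,y_2$ be two nearby solutions, with $\dot y_i=B(y_i)(p_i-q)$, and let $w=y_1-y_2$. Semiconcavity gives $\langle p_1-p_2,w\rangle\le\Lambda|w|^2$. Hence
\[
\frac{d}{dt}\langle A(y_1)w,w\rangle\le2\langle p_1-p_2,w\rangle+C|w|^2\le C|w|^2,
\]
and Gronwall's inequality proves (a).

\smallskip
(b) By \eqref{chain}, for a.e.\ $t$ the derivative of $u(y)-\langle q,y\rangle$ equals $\langle p-q,\dot y\rangle$ for every $p\in D^+u(y)$. The choice $p-q=A(y)\dot y$ shows that it equals $|\dot y|_y^2$, and that $m_q(y)\le|\dot y|_y$. A minimizing $p$ gives $|\dot y|^2_y\le m_q(y)|\dot y|_y$. This proves (b).

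\smallskip
(c) We use the regularization method of \cite{CY}. Let $u_\eps=u*\rho_\eps$, where $\rho_\eps$ is a standard mollifier, and put
\[
\xi_\eps=B(Du_\eps-q),\qquad H_\eps=\langle\xi_\eps,Du_\eps-q\rangle,\qquad \beta_x(w,p)=\langle\partial_wB(x)p,p\rangle .
\]
Since $D^2u_\eps\le\Lambda I$,
\begin{equation}\label{a1}
\langle DH_\eps,\xi_\eps\rangle=2\langle D^2u_\eps\,\xi_\eps,\xi_\eps\rangle+\beta_x(\xi_\eps,Du_\eps-q)\le C .
\end{equation}
For $q=0$ we claim the sharper bound
\begin{equation}\label{a2}
\langle DH_\eps,\xi_\eps\rangle\le C(1-H_\eps)+C'\eps .
\end{equation}

The gradient $Du$ has locally bounded variation. It is approximately differentiable a.e., and its differential $S\le\Lambda I$ is the density of the absolutely continuous part of $D^2u$ \cite[Chapter~6]{EG}. The singular part of $D^2u$ is nonpositive. Differentiating the identity $\langle BDu,Du\rangle=1$ at a.e.\ point $y$, we get
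\[
2\langle S(y)v,w\rangle=-\beta_y(w,p)\quad\forall w\in\R^n,\qquad\text{where }p=Du(y),\ v=B(y)p .
\]
Hence, for every vector $\xi$,
\begin{align*}
2\langle S(y)\xi,\xi\rangle&=2\langle S(y)(\xi-v),\xi-v\rangle+2\langle S(y)v,2\xi-v\rangle\\
&\le2\Lambda|\xi-v|^2-\beta_y(2\xi-v,p).
\end{align*}
Fix $x$, put $\bar p=Du_\eps(x)$ and $\xi=B(x)\bar p$, and consider the polynomial
\[
F(p)=2\Lambda|\xi-B(x)p|^2-\beta_x\big(2\xi-B(x)p,\,p\big).
\]
It satisfies $F(\bar p)=-\beta_x(\xi,\bar p)$. For a.e.\ $y$ with $|y-x|\le\eps$, and $p=Du(y)$, we have
\[
2\langle S(y)\xi,\xi\rangle\le F(p)+C\eps\le F(\bar p)+\langle DF(\bar p),p-\bar p\rangle+C\big(|p-\bar p|_x^*\big)^2+C\eps .
\]
Average this inequality with the weight $\rho_\eps(x-y)$. The mean of the left-hand side is at least $2\langle D^2u_\eps(x)\xi,\xi\rangle$, and the linear term has mean zero. The mean of $(|p-\bar p|^*_x)^2$ equals the mean of $(|p|^*_x)^2$ minus $H_\eps(x)$, so it is at most $1+C\eps-H_\eps(x)$. Together with the identity in \eqref{a1}, this proves \eqref{a2}.

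It remains to let $\eps\to0$. Let $y(\cdot)$ solve \eqref{flow} with $y([0,t])\subset Q$, and let $p_0\in D^+u(x)$ realize $m_q(x)$. Let $x_\eps$ maximize
\[
z\mapsto u_\eps(z)-\langle p_0,z\rangle-\Lambda|z-x|^2
\]
over a small closed ball centred at $x$. With $u$ in place of $u_\eps$, the only maximum point is $x$. Therefore $x_\eps\to x$ and $Du_\eps(x_\eps)=p_0+2\Lambda(x_\eps-x)\to p_0$. In particular $H_\eps(x_\eps)\to m_q(x)^2$.

Let $y_\eps$ solve $\dot y_\eps=\xi_\eps(y_\eps)$ with $y_\eps(0)=x_\eps$. These curves are equi-Lipschitz while they stay in a fixed compact neighbourhood of $Q$. By uniform semiconcavity, if $z_\eps\to z$ then every cluster point of $Du_\eps(z_\eps)$ belongs to $D^+u(z)$. Since $D^+u$ has convex values, every uniform limit of the curves $y_\eps$ solves \eqref{flow}. By uniqueness, $y_\eps$ is defined on $[0,t]$ for small $\eps$ and converges uniformly to $y$. Consequently
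\[
m_q(y(t))^2\le\liminf_{\eps\to0}H_\eps(y_\eps(t)).
\]
Integrating \eqref{a1} along $y_\eps$ and letting $\eps\to0$ gives \eqref{slow}. For $q=0$, inequality \eqref{a2} yields
\[
1-H_\eps(y_\eps(t))\ge e^{-Ct}\big(1-H_\eps(x_\eps)\big)-C'\eps t,
\]
and \eqref{inv} follows in the limit. \qed

\begin{thebibliography}{CCMW}

\bibitem[ABC]{ABC} P. Albano, V. Basco, P. Cannarsa, \emph{The distance function in the presence of an obstacle}, Calc. Var. Partial Differential Equations 61 (2022); arXiv:2103.14960.

\bibitem[ACCM]{ACCM} P. Albano, P. Cannarsa, W. Cheng, C. Mendico, \emph{Long-time behavior of generalized gradient flows of solutions to Hamilton--Jacobi equations}, arXiv:2410.20943.

\bibitem[ACNS]{ACNS} P. Albano, P. Cannarsa, K. T. Nguyen, C. Sinestrari, \emph{Singular gradient flow of the distance function and homotopy equivalence}, Math. Ann. 356 (2013), 23--43.

\bibitem[ACS]{ACS} P. Albano, P. Cannarsa, C. Sinestrari, \emph{Obstacles and singularities of Riemannian distance functions}, arXiv:2606.24397.

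\bibitem[AA]{AA} R. Alexander, S. Alexander, \emph{Geodesics in Riemannian manifolds-with-boundary}, Indiana Univ. Math. J. 30 (1981), 481--488.

\bibitem[AuC]{AuC} J.-P. Aubin, A. Cellina, \emph{Differential Inclusions}, Springer, 1984.

\bibitem[CCC]{CCC} P. Cannarsa, R. Capuani, P. Cardaliaguet, \emph{Mean field games with state constraints: from mild to pointwise solutions of the PDE system}, Calc. Var. Partial Differential Equations 60 (2021).

\bibitem[CCF]{CCF} P. Cannarsa, W. Cheng, A. Fathi, \emph{Singularities of solutions of time dependent Hamilton--Jacobi equations. Applications to Riemannian geometry}, Publ. Math. Inst. Hautes \'Etudes Sci. 133 (2021), 327--366.

\bibitem[CCHW]{CCHW} P. Cannarsa, W. Cheng, J. Hong, W. Wei, \emph{Global propagation of singularities for magnetic mechanical systems}, arXiv:2509.13433.

\bibitem[CCMW]{CCMW} P. Cannarsa, W. Cheng, C. Mendico, K. Wang, \emph{Weak KAM approach to first-order mean field games with state constraints}, J. Dynam. Differential Equations 35 (2023).

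\bibitem[CS]{CS} P. Cannarsa, C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.

\bibitem[CY]{CY} P. Cannarsa, Y. Yu, \emph{Singular dynamics for semiconcave functions}, J. Eur. Math. Soc. 11 (2009), 999--1024.

\bibitem[EG]{EG} L. C. Evans, R. F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem[LY]{LY} A. Lytchak, A. Yaman, \emph{On H\"older continuous Riemannian and Finsler metrics}, Trans. Amer. Math. Soc. 358 (2006), 2917--2926.

\bibitem[MN]{MN} H. Mitake, P. Ni, \emph{Optimal semiconcavity with fractional modulus for Hamilton--Jacobi equations with Neumann boundary conditions}, arXiv:2605.23248.

\end{thebibliography}

\end{document}
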